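# Online Social Welfare Maximization for Restless Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly allocates resources among $n$ individuals, and each round is scored by a social welfare function (SWF) of their expected utilities. For i.i.d. utilities, $k$ resources and an $L$-Lipschitz SWF, Pardeshi, Foubert and Singh (2026) obtained regret $\tilde{\mathcal O}(L(n+\sqrt{nkT}))$ and suggested that their method might extend to restless individuals. We show that the direct extension fails, and we solve the restless problem by other means. Each individual is an unknown episodic Markov decision process with $S$ states, $A$ actions and horizon $H$, and joint actions obey an arbitrary known constraint. For every monotonic, concave, $L$-Lipschitz SWF, our algorithm has regret $\tilde{\mathcal O}(LH^{7/2}S\sqrt{AT})$ against the optimal joint policy. Although the system has $S^n$ states, **the population size enters only through logarithms**. The algorithm also maintains a confidence sequence for the optimal welfare, and a certified policy, with the same dependence on $n$. The rate is optimal in $T$ and $A$ up to logarithms. Polynomial dependence on $n$ is unavoidable without concavity, without independent transitions, or with state-dependent constraints.

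## 1. Introduction

People who receive a scarce service are changed by it, and so are people who do not. A patient who misses a follow-up call may stop taking medication, and a job seeker who gets coaching may need no further help. A program that runs in repeated cycles must therefore watch each participant's condition and redirect resources as conditions change. It must also learn how each participant responds, while treating the population fairly in every cycle.

Pardeshi et al. (2026) study the version of this problem in which individuals have no state. They lift confidence sequences (CSs) for individual utilities to a CS for welfare, and they allocate optimistically. They name restless and Markov individuals as future work.

States bring two difficulties. The first is size: a policy is a function on $S^n$ joint states, and a program may have far more participants than cycles. The second is *spillover*. Whether one person is served depends on everyone else's state, so small errors about many people can add up to a large error about one. A fair SWF is sensitive to that one person. We show that errors of order $n^{-1/2}$ per individual can destroy almost all of the welfare.

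Our approach is to plan in a pessimistic model and then randomly discard observations, so that the process shown to the policy is an almost unbiased copy of that model. Independent unbiased errors do not accumulate with $n$, whatever the policy does.

Our contributions are as follows. First, we show that the direct extension of CS lifting gives invalid policy guarantees, and that the direct extension of SWF-UCB suffers constant regret per round for $\Omega(n)$ rounds (Proposition 4.1). Second, we prove a transfer theorem that controls spillover for every joint policy, with only logarithmic dependence on $n$ (Theorem 4.3). Third, we give an algorithm with $\tilde{\mathcal O}(LH^{7/2}S\sqrt{AT})$ regret and time-uniform welfare certificates; this is our main result (Theorem 5.2). Finally, we show that three of our assumptions cannot be dropped (Proposition 5.3), and that large budgets require only polynomial-size convex programs (Corollary 5.4).

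## 2. Related Work

**Welfare-based allocation.** The model of Pardeshi et al. (2026), with bounded utilities, is the case $H=1$, $S=A=2$ of ours. Agrawal and Devanur (2014) and Cheung (2019) optimize a concave function of outcomes averaged over time, so an individual's shortfall in one round can be repaid later. We score each round separately. Müller et al. (2024) draw the same distinction for constrained MDPs.

**Fair reinforcement learning.** Mandal and Gan (2022) prove $\sqrt T$ bounds on our notion of regret for egalitarian and Gini welfare; see also Ju et al. (2023). These bounds are polynomial in the size of the joint state and action spaces, hence exponential in $n$ here. Tu et al. (2024) study Gini-optimal policies in weakly coupled MDPs. Wang et al. (2023) learn restless bandits under long-term fairness constraints.

**Restless bandits and factored MDPs.** Learning in restless bandits (Whittle, 1988) and weakly coupled MDPs is mostly studied for total reward (Ortner et al., 2012; Jung and Tewari, 2019; Wang et al., 2020; Wu et al., 2026). For example, Akbarzadeh and Mahajan (2022) obtain Bayesian regret $\tilde{\mathcal O}(n^2\sqrt T)$ against the Whittle policy, and $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ under a further assumption. Bounds for factored MDPs (Osband and Van Roy, 2014; Tian et al., 2020) concern additive rewards and grow polynomially with the number of factors. We know of no earlier regret bound for nonlinear per-round welfare in such systems that is polylogarithmic in $n$.

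**Techniques.** Several of our ingredients are borrowed.

- Absorbing states for unknown transitions appear in R-max (Brafman and Tennenholtz, 2002).
- Hong et al. (2023) drive restless bandits with virtual trajectories when the dynamics are known.
- Log-barrier exploration follows Agarwal et al. (2014) and, in its layerwise form, Qian et al. (2024).
- Entropic smoothing is from Nesterov (2005), and our dyadic bookkeeping imitates the proof of the Rademacher–Menshov inequality.

The new components are the transfer theorem and a recursion that limits the cost of changing policies.

## 3. Problem setup

Each of $T$ rounds has $H$ steps. Every individual starts each round in state $1\in[S]$ and receives an action in $[A]$ at each step. A *cell* is a tuple $j=(i,h,s,a)$ of individual, step, state and action. Let $\mathcal C(i,h)$ be the set of $SA$ cells of individual $i$ at step $h$.

On visiting cell $j$, the individual moves to a state $y\sim P_j$ and earns $u_j(y)\ge0$. Given the past and the joint action, the $n$ transitions are independent. States are observed. The kernels $P_j$ are unknown and unrelated to one another. The functions $u_j$ are known and sum to at most $1$ along any individual's path. Unknown random utilities in $[0,1/H]$ are also covered: round each one randomly to $\{0,1/H\}$ and append the resulting bit to the state.

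The sequence of joint actions in a round must lie in a known nonempty set $\mathcal A\subseteq([A]^n)^H$. Examples include a limit of $k$ resources per step, a matching constraint, or a budget for the whole round. A *policy* $\pi$ is any randomized, history-dependent rule for one round that always respects $\mathcal A$. Its vector of ex-ante expected utilities is $v(\pi)\in[0,1]^n$.

The SWF $M:[0,1]^n\to\mathbb R$ is known and satisfies the three assumptions of Pardeshi et al.:

- **(A1)** *Monotonicity*: $M$ is nondecreasing in each coordinate.
- **(A2)** *Concavity*: $M$ is concave.
- **(A3)** *Lipschitz continuity*: $|M(v)-M(v')|\le L\|v-v'\|_\infty$.

Let $\pi^*$ maximize $M(v(\pi))$ over all policies, with value $W^*$. The learner chooses $\pi_t$ from the data of earlier rounds, and its regret is
$$R(T)=\sum_{t=1}^T\big(W^*-M(v(\pi_t))\big).$$

We fix $\delta\in(0,1)$, let $\lesssim$ hide absolute constants, and set
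$$\ell=100\log(2nSAHT/\delta),\qquad \kappa=10^4H^2S\ell^2 .$$
Squares, square roots and inequalities of vectors are coordinatewise.

### 3.1 SWF Families

Egalitarian welfare, every weighted Kolm SWF, and every Gini SWF with weights summing to one have $L=1$. Weighted power means are covered when everyone has a baseline utility $u_0>0$, since $v\mapsto M_{\rm WPM}(u_0\mathbf 1+v)$ has $L\le(1+u_0)/u_0$ (Pardeshi et al., 2026, Proposition 3.1). None of these constants depends on $n$.

## 4. Policy Transfer Using Monotonicity

Without states, the policy that is optimal for lower estimates achieves at least its estimated welfare. The following example shows that states break this guarantee.

Let $n\ge65$ with $4\mid n-1$. Put $k=3(n-1)/4$, $\epsilon_n=2/\sqrt{n-1}$ and $M(v)=\min_i v_i$. At step 1, each *client* $i<n$ falls into need with probability $\nu_i$, and in truth $\nu_i=3/4+\epsilon_n$. At step 2, at most $k$ individuals are served. Individual $n$ earns $1$ if served.

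**Proposition 4.1 (Spillover).**

1. *Suppose a client earns $1/2$ if in need and served, and $0$ otherwise. Every policy that is optimal for the lower estimates $\nu_i=3/4-\epsilon_n$ has estimated welfare at least $3/16$ and true welfare at most $e^{-8}$.*
2. *Suppose a client earns $0$ if in need and unserved, and $1/2$ otherwise. After $t\le(n-1)/8$ rounds, form optimistic estimates by subtracting a radius in $[1.7\sqrt{\log(n)/t},\,1/8]$ from the empirical frequencies of need. Any policy that is optimal for these estimates has expected regret at least $1/5$ in the next round.*

The radius used by SWF-UCB lies in this range after $\mathcal O(\log(n/\delta))$ rounds.

**Lower models.** A *lower model* $Q$ satisfies $0\le Q_j(y)\le P_j(y)$ for all $j$ and $y\in[S]$. The missing mass $Q_j(\bot)=1-\sum_yQ_j(y)$ sends the individual to an observed absorbing state $\bot$. Such a *lost* individual is still assigned actions, but earns nothing and visits no further cells. Comparisons such as $Q\le Q'$ or $Q_j\ne0$ refer only to $y\in[S]$.

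For a policy $\sigma$ in model $Q$, let $v^Q(\sigma)$ be its utility vector and $d^Q_j(\sigma)$ its probability of visiting $j$. The achievable pairs $(v^Q,d^Q)$ form a polytope, because every policy is a mixture of deterministic ones.

To measure what $Q$ misses, run $\pi^*$ in $P$ and mark each transition $(j,y)$ independently with probability $1-Q_j(y)/P_j(y)$. Let $e^h_i(Q)$ be the probability that individual $i$ is marked during the first $h$ steps. Put $e^0=0$ and $e=e^H$.

**Lemma 4.2 (Model monotonicity).** *Let $Q\le Q'\le P$.*

1. *For every policy $\sigma$ there is a policy $\sigma'$ with $v^{Q'}(\sigma')\ge v^Q(\sigma)$ and $d^{Q'}(\sigma')\ge d^Q(\sigma)$. In particular, $M(v^Q(\sigma))\le W^*$.*
2. *We have $e^h(Q')\le e^h(Q)$. There is a policy $\sigma_Q^*$, not depending on $Q'$, with $v^Q(\sigma^*_Q)\ge v(\pi^*)-e(Q)$ and*
$$e_i^h(Q')\le e_i^{h-1}(Q)+\sum_{j\in\mathcal C(i,h)}d^Q_j(\sigma^*_Q)\,Q'_j(\bot).\tag{1}$$

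Part 1 gives a lower bound on $W^*$. However, the true-system policy behind that bound depends on the unknown $P$. We now construct one from data.

**Calibrated thinning.** Given $N_j$ samples from $P_j$ with counts $C_j(y)$, let
$$\hat P_j(y)=\frac{C_j(y)+1}{N_j+1}.$$
The *thinned policy* runs $\sigma$ in the true system and plays its actions. When an individual makes a transition $(j,y)$, it reports $y$ to $\sigma$ with probability $\min\{1,Q_j(y)/\hat P_j(y)\}$. Otherwise it reports that individual as lost for the rest of the round. The added ones make $1/\hat P_j(y)$ almost exactly unbiased for $1/P_j(y)$.

**Theorem 4.3 (Policy transfer).** *Fix a lower model $Q$, a policy $\sigma$, a number $1\le\tau\le T$ and sample sizes $N_j\le T$. Suppose that every cell with $Q_j\neq0$ satisfies*
$$N_j\ge\max\{8\kappa,\ \tau d_j^Q(\sigma)\},\qquad \sqrt{Q_j(y)}\le\Big(\sqrt{P_j(y)}-3\sqrt{\ell/N_j}\Big)_+\ \ \forall y\in[S],\qquad Q_j(\bot)\ge\sqrt{S\ell/N_j}.\tag{2}$$
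*With probability at least $1-\delta/(4T)$ over independent samples, the thinned policy $\pi$ satisfies, for all $i$ and $j$,*
$$v_i(\pi)\ge v_i^Q(\sigma)-2\sqrt{\kappa/\tau},\qquad \sqrt{d_j^P(\pi)}\ge\sqrt{d^Q_j(\sigma)}-\sqrt{\kappa/\tau}.$$

No stability is assumed of $\sigma$: its treatment of one individual may depend arbitrarily on all the others. The results of this section are proved in Appendices B.1–B.3.

## 5. Online SWF Maximization

By Theorem 4.3, a new policy can be calibrated while it is played, at a cost of about $\sqrt{\kappa m}$ over $m$ rounds. This cost may recur at every change of policy. Yet each improvement of the model can make new individuals important, which calls for a new policy. Our algorithm balances these two effects.

### 5.1 Algorithm Using Concavity

Rescale $M$ so that $L=1$. Let $\mathcal G=\{g\ge0:\|g\|_1\le1\}$ and $c(g)=\max_{x\in[0,1]^n}[M(x)-\langle g,x\rangle]$. Supergradients of $M$ at interior points lie in $\mathcal G$ by (A1) and (A3). By (A2) and continuity,
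$$M(v)=\min_{g\in\mathcal G}\ \big[c(g)+\langle g,v\rangle\big]\qquad\text{for all }v\in[0,1]^n.\tag{3}$$
We call $g$ a vector of *prices*. For a temperature $\theta>0$, exploration weights $b\in\mathcal G$ and a step $h$, define
$$\Phi_Q(\sigma,g)=c(g)+\langle g,v^Q(\sigma)\rangle+\theta\sum_ig_i\log g_i+\frac{\theta}{SA\ell^2}\sum_ib_i\sum_{j\in\mathcal C(i,h)}\log\big(1+Td^Q_j(\sigma)\big).\tag{4}$$
The entropy term lies in $[-\theta\ell,0]$. The last term, the *barrier*, lies in $[0,\theta/\ell]$.

The function $\Phi_Q$ is continuous, concave in $(v^Q,d^Q)$ and strictly convex in $g$. It therefore has a saddle point $(\sigma(Q),g(Q))$, with $g(Q)$ unique. Let $\Psi(Q)$ be the saddle value. The next lemma shows that prices can move only when this value rises.

**Lemma 5.1 (Price stability).** *For fixed $(\theta,b,h)$ and $Q\le Q'\le P$,*
$$\Psi(Q')-\Psi(Q)\ge\frac\theta2\,\big\|\sqrt{g(Q')}-\sqrt{g(Q)}\big\|_2^2 .$$

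Let $J=\lceil\log_2T\rceil$ and $B=9\kappa H^2SA\ell^4$. Let $K$ be the least power of two with $K\ge4H$.

**Algorithm 1: SWF-Thin.** The model $Q$ and the sizes $N_j$ are global variables, initially $0$. Each cell keeps a list of *estimation* samples and a list of *calibration* samples. For $\epsilon=\frac12,\frac14,\dots$, run $\mathrm{Explore}(0,\epsilon)$, which we call *phase* $\epsilon$. Halt after round $T$.

> **Explore**$(b,\eta)$
>
> 1. If $\eta\ge1$, return. Otherwise set $\theta=K\eta$, and let $m$ be the least power of two with $m\ge B/\eta^2$.
> 2. For $h=1,\dots,H$, perform the following *pass*, using (4) with parameters $(\theta,b,h)$ and the current $Q$.
>    - (a) Set $r=0$ and $x_{-1}=0$.
>    - (b) Set $x_r,x_{r+1},\dots,x_J$ all equal to $\sqrt{g(Q)}$.
>    - (c) Call $\mathrm{Explore}\big(2^r(x_r-x_{r-1})^2,\ 2^r\theta\big)$.
>    - (d) If some $r\in\{0,\dots,J\}$ has $\|\sqrt{g(Q)}-x_r\|_2^2>2^{-r-1}$, take the least such $r$ and go to (b).
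>    - (e) Call $\mathrm{Deploy}(\sigma(Q),m)$.

> **Deploy**$(\sigma,m)$
>
> 1. Let $d=d^Q(\sigma)$. For $\tau=1,2,4,\dots,m/2$, perform the following *stage*.
>    - (a) Thin $\sigma$ using the first $N_j$ calibration samples of each cell $j$.
>    - (b) Play the thinned policy for $32\tau$ rounds. Store the transitions of the first $16\tau$ rounds as estimation samples and the rest as calibration samples.
>    - (c) For each $j$ with $\tau d_j\ge4\kappa$, set $N_j\leftarrow\max\{N_j,\lceil2\tau d_j\rceil\}$.
> 2. For each $j$ with $N_j>0$, compute $\hat P_j$ from the first $N_j$ estimation samples and set
> $$Q_j(y)\leftarrow\max\Big\{Q_j(y),\ \big(1-\sqrt{S\ell/N_j}\big)\big(\sqrt{\hat P_j(y)}-4\sqrt{\ell/N_j}\big)_+^2\Big\}.$$

Ties are broken by a fixed rule. If a requested sample is missing, or some $Q_j$ has mass above one, the algorithm *fails* and plays arbitrarily afterwards.

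**Sample sizes.** The sizes $N_j$ are set from model probabilities rather than observed counts. This keeps every plan independent of the calibration samples, as Theorem 4.3 requires.

**Recursion.** The call $\mathrm{Explore}(b,\eta)$ ensures that $\langle b,e(Q)\rangle\le\eta$. To explore at low regret, it first needs the model to be accurate for the individuals who carry the current prices. The local vectors $x_r$ record earlier prices at dyadic resolutions. A price change of size $2^{-r}$ is handled by a call with $2^r$ times coarser accuracy, which costs $2^r$ times less. The barrier is weak relative to the temperature, so changing $b$ creates little new work.

### 5.2 Results Using Lipschitz Continuity

**Theorem 5.2 (Main theorem).** *Let $M$ satisfy (A1)–(A3), and let $P$ and $\mathcal A$ be arbitrary. With probability at least $1-\delta$, SWF-Thin satisfies both of the following.*

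1. *Its regret is*
$$R(T)\lesssim L\,H^{7/2}S\sqrt{AT}\ \log^8(2nSAHT/\delta).$$
2. *At every round $t\le T$ it provides a policy $\hat\pi_t$ and numbers $W_t^\downarrow,W_t^\uparrow$ such that*
$$W^\downarrow_t\le M(v(\hat\pi_t))\le W^*\le W_t^\uparrow,\qquad W_t^\uparrow-W_t^\downarrow\lesssim L\,H^{7/2}S\sqrt{A/t}\ \log^7(2nSAHT/\delta).$$

The proof is in Appendix B.5. The benchmark is the exact optimum, and no indexability, mixing or similarity between individuals is assumed.

For i.i.d. utilities in $[0,1]$, the bound is $\tilde{\mathcal O}(L\sqrt T)$, in place of $\tilde{\mathcal O}(L(n+\sqrt{nkT}))$. This is consistent with the $\Omega(\sqrt{nkT})$ lower bound quoted by Pardeshi et al., which concerns the unnormalized sum of utilities and hence $L=n$.

**Proposition 5.3 (Lower bounds).** *For $A\ge2$, the minimax expected regret is $\Omega(L\min\{T,\sqrt{AT}\})$, already when $n=H=1$ and $S=2$. For $n\ge4$, $S=A=2$ and $H\le2$, it becomes $\Omega(L\min\{T,\sqrt{nT}\})$ if any one of the following is allowed:*

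1. *$M$ is not concave;*
2. *the feasible joint actions depend on the states;*
3. *simultaneous transitions are dependent, with marginals still of the form $P_j$.*

Theorem 5.2 is a statistical result. Solving (4) requires planning with known dynamics, and restless planning is hard in general (Papadimitriou and Tsitsiklis, 1999). Large budgets remove this obstacle.

**Corollary 5.4 (Large budgets).** *Suppose the two actions are "serve" and "do not serve", and at most $k>2\ell$ individuals may be served per step. There is a version of SWF-Thin in which each problem (4) is a convex–concave program with $\mathcal O(nSH)$ variables and linear constraints. With probability at least $1-\delta$, its regret is at most the bound of Theorem 5.2 plus $LT\sqrt{2\ell/k}$. In particular, the rate is unchanged when $k\ge T$.*

## 6. Discussion

**Direct extensions.** Suppose an individual's state is revealed, and utility is earned, only when the individual is served. The last revealed state and the step at which it was revealed then form an observed Markov state. Theorem 5.2 applies with $\mathcal O(SH)$ states. Supplies that vary by step within a round are already covered by $\mathcal A$.

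**Future work.** We have not optimized the powers of $H$, $S$ and $\ell$, and the constants are too large for practical use. Our rounds end with a reset, and the analysis does not cover a single uninterrupted trajectory. It is also open which forms of dependence between individuals still permit polylogarithmic dependence on $n$.

## Impact Statement

This work is theoretical. Proposition 4.1 carries a practical warning: a state-dependent policy can exclude a person almost entirely even when every individual model is accurate. Our guarantees concern expected utilities under a given SWF. They do not control realized outcomes or settle which SWF should be used.

## Appendix A. Further Discussion

Part 2 of Theorem 5.2 carries two inference applications of Pardeshi et al. over to restless populations.

**Sequential testing.** Reject the hypothesis $W^*\le W_0$ when $W_t^\downarrow$ first exceeds $W_0$. This test has level $\delta$.

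**Optimal stopping.** At that time, stop learning and adopt $\hat\pi_t$. On the event of Theorem 5.2, its welfare exceeds $W_0$. If $W^*=W_0+\Delta$ with $\Delta>0$, then on the same event stopping occurs within $\tilde{\mathcal O}(1+L^2H^7S^2A/\Delta^2)$ rounds, provided $T$ is at least this large.

## Appendix B. Proofs

Besides the Hoeffding, Chernoff and Bernstein inequalities, we use three published facts.

- **(F1)** (Okamoto, 1959.) If $C\sim\mathrm{Bin}(N,p)$, then $\mathbb P(|\sqrt{C/N}-\sqrt p|\ge x)\le2e^{-Nx^2}$.
- **(F2)** (Boucheron et al., 2013, Theorems 3.1 and 6.7.) Let $Z$ be a bounded function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le\omega$ always, then $\mathrm{Var}\,Z\le\omega$ and $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(2\omega)}$.
- **(F3)** (Auer et al., 2002, proof of Theorem 5.1.) Bernoulli bandits with $A\ge2$ arms have minimax expected regret $\Omega(\min\{T,\sqrt{AT}\})$.

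Call $N$ samples from $P_j$ *accurate* if $|\sqrt{\hat P_j(y)}-\sqrt{P_j(y)}|\le\sqrt{\ell/N}$ for all $y$. Since $0\le\hat P_j(y)-C_j(y)/N\le1/N$ and $\ell\ge4$, (F1) shows that accuracy fails with probability at most $2Se^{-\ell/4}$.

### B.1 Proof of Proposition 4.1

Let $X$ be the number of clients in need. By Hoeffding's inequality, $\mathbb P(X<k)\le e^{-8}$ in the true system. Consider any model with all $\nu_i\in[1/2,\,3/4-\epsilon_n]$. In such a model $\mathbb P(X\ge k)\le e^{-8}$, and every pattern of needs has positive probability.

Call a policy *efficient* if it serves $\min\{X,k\}$ clients in need, and serves individual $n$ whenever $X<k$. Efficient policies maximize the clients' total utility. In the model, they also give individual $n$ more than $1/2$, which exceeds any client's utility.

Suppose some efficient policy gives all clients equal utility in the model. Then every model-optimal policy must maximize the clients' total, so it never serves individual $n$ when $X\ge k$. Its true welfare is therefore at most $e^{-8}$.

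*Part 1.* The symmetric efficient policy equalizes the clients. Its estimated welfare is $\mathbb E\min\{X,k\}/(2(n-1))\ge3/16$, because $\min\{X,k\}\ge3X/4$.

*Part 2.* With probability at least $1-2/n$, all empirical frequencies are within $\sqrt{\log(n)/t}\le 1/8$ of the truth. Since $0.7\sqrt{\log(n)/t}\ge2\epsilon_n$, the estimates then lie in $[1/2,\,3/4-\epsilon_n]$.

Let $\lambda_i$ be the model probability that client $i$ is in need and unserved. Choose an efficient policy minimizing $\sum_i\lambda_i^2$. Let $I$ be the set of clients with the largest $\lambda_i$, and let $X_I$ count those in need.

Suppose some client $i'$ lies outside $I$. The policy never serves a client outside $I$ while a needy member of $I$ is unserved, since swapping them with small probability would reduce $\sum_i\lambda_i^2$. Hence
$$\max_i\lambda_i=\frac{\mathbb E(X_I-k)_+}{|I|}\le\tfrac14\,\mathbb P(X_I>k)\le\nu_{i'}\,\mathbb P(X_I>k)\le\lambda_{i'},$$
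which is a contradiction. So this policy equalizes the clients.

Finally, serving individual $n$ and $k-1$ uniformly random clients shows that $W^*\ge1/4$. The expected regret is at least $(1-2/n)(1/4-e^{-8})\ge1/5$. ∎

### B.2 Proof of Lemma 4.2

*Part 1.* Run $\sigma$ in $Q'$. Report each transition $(j,y)$ with probability $Q_j(y)/Q_j'(y)$, and otherwise report the individual as lost from then on. The reported process has the law of $\sigma$ in $Q$. Each individual's reported and actual paths agree until that individual is reported lost, and utilities are nonnegative. This gives both inequalities. For the last claim, take $Q'=P$ and use (A1).

*Part 2.* Attach an independent uniform variable $V$ to each transition of $\pi^*$ in $P$, and mark $(j,y)$ when $V>Q_j(y)/P_j(y)$. Using the same variables for $Q'$, every $Q'$-mark is a $Q$-mark. Thus $e^h(Q')\le e^h(Q)$.

In model $Q$, let $\sigma_Q^*$ run $\pi^*$ on a completed trajectory. When an individual is lost from cell $j$, it draws a fictitious state from $(P_j-Q_j)/Q_j(\bot)$ and thereafter simulates that individual from $P$. The completed trajectory, with its loss times, has the law of the marked run with its first-mark times. Therefore $v^Q(\sigma^*_Q)\ge v(\pi^*)-e(Q)$. Moreover, $d_j^Q(\sigma_Q^*)$ is the probability that $j$ is visited while its individual is still unmarked.

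An individual with a $Q'$-mark by step $h$ either has a $Q$-mark by step $h-1$, or reaches a step-$h$ cell $j$ without one and is $Q'$-marked there. The conditional probability of that last mark is $Q_j'(\bot)$. This proves (1). ∎

### B.3 Proof of Theorem 4.3

Cells with $Q_j=0$ always report $\bot$, so their reported kernels are deterministic. Condition on the event that the samples of every other cell are accurate. This is a product event, so the cells remain independent.

**Step 1: one cell.** Drop the index $j$, and put $\alpha=\sqrt{\ell/N}$ and $\gamma=\sqrt S\alpha\le1/64$. Accuracy and (2) give $\hat P\ge Q$. The reported transition therefore has law
$$\tilde Q(y)=Q(y)P(y)/\hat P(y)\qquad(y\in[S]),$$
with the remaining mass on $\bot$.

Thinning is a Markov kernel from $[S]$ to $[S]\cup\{\bot\}$. It maps $P$ to $\tilde Q$. It maps $\hat P$ to $Q$ plus an extra mass $(S-1)/(N+1)$ at $\bot$. Markov kernels contract the Hellinger distance between finite measures, so on $[S]\cup\{\bot\}$,
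$$\|\sqrt{\tilde Q}-\sqrt Q\|_2\le\|\sqrt P-\sqrt{\hat P}\|_2+\sqrt{S/N}\le2\gamma .$$

If $y\in[S]$ and $Q(y)>0$, then $\sqrt{P(y)}\ge3\alpha$, and hence $\sqrt{\tilde Q(y)/Q(y)}\in[3/4,3/2]$. The same holds at $\bot$, because $\sqrt{Q(\bot)}\ge\sqrt\gamma\ge8\gamma$. Any two possible values $x,x'$ of $\tilde Q$ thus have the same support, and
$$\chi^2(x'\|x)=\sum_y\big(\sqrt{x'(y)}-\sqrt{x(y)}\big)^2\Big(1+\sqrt{x'(y)/x(y)}\Big)^2\le9(4\gamma)^2=\frac{144S\ell}{N}.\tag{5}$$

**Step 2: bias.** For $C\sim\mathrm{Bin}(N,p)$, the binomial theorem gives $\mathbb E[p(N+1)/(C+1)]=1-(1-p)^{N+1}$ (Chao and Strawderman, 1972). When $Q(y)>0$, we have $(1-P(y))^{N+1}\le e^{-9\ell}$.

The variable $Q(y)P(y)/\hat P(y)$ lies in $[0,T+1]$, so conditioning on accuracy shifts its mean by at most $2S(T+1)e^{-\ell/4}$. The conditional mean $\bar Q$ of $\tilde Q$ is therefore within $5S^2Te^{-\ell/4}\le1/(nHT)$ of $Q$ in total variation.

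**Step 3: hybrids.** Let $f$ range over the individuals' total utilities and the cells' visit indicators, viewed as $[0,1]$-valued functions of the reported trajectory. Let $F(f)$ be the mean of $f$ under $\sigma$ in $Q$. Let $F_h(f)$ be its mean when the kernels are $\tilde Q$ at steps $1,\dots,h$ and $\bar Q$ afterwards. With $\rho=\sqrt{\kappa/\tau}$, we show by induction on $h$ that, outside a small event,
$$\big|\sqrt{F_h(f)}-\sqrt{F(f)}\big|\le\frac{(h+1)\rho}{2H}\qquad\text{for all }f.\tag{6}$$

A round has at most $nH$ transitions, so Step 2 gives $|F_0(f)-F(f)|\le1/T$. Even the weaker bound $2/T$ implies (6) for $h=0$, since $\sqrt{2/T}\le\rho/(2H)$.

Now fix the kernels $\tilde Q$ before step $h$, and assume (6) for $h-1$. The probability $\tilde d_j$ of visiting a step-$h$ cell $j$ is then fixed, and equals $F_{h-1}$ of its indicator. If $Q_j\ne0$, then (6) and (2) give
$$\tilde d_j\le2d_j^Q(\sigma)+2\kappa/\tau\le3N_j/\tau.\tag{7}$$

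Write $F_h(f)=Z(x)$, where $x=(x_j)$ lists the random step-$h$ kernels. Each cell is visited at most once in a round, so $Z$ is affine in each $x_j$. By independence, $\mathbb EZ=F_{h-1}(f)$.

**Step 4: total influence.** Fix $x$, and fix an alternative possible value $x_j'$ for each $j$. Let $x^{(j)}$ be $x$ with only its $j$th kernel replaced. Let $Y_j$ be the reported outcome of cell $j$, and define
$$\xi_j=\mathbf 1\{j\text{ is visited}\}\big(x_j'(Y_j)/x_j(Y_j)-1\big).$$
The likelihood ratio of the trajectory under $x^{(j)}$ against $x$ is $1+\xi_j$. Hence $Z(x^{(j)})-Z(x)=\mathbb E_x[f\xi_j]$.

Given the history through the step-$h$ action, the $\xi_j$ have mean zero. Those of different individuals are conditionally independent, and those of one individual have disjoint supports. So the $\xi_j$ are orthogonal. By (5) and (7),
$$\mathbb E_x\xi_j^2=\tilde d_j\,\chi^2(x_j'\|x_j)\le\omega:=432S\ell/\tau.$$
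Bessel's inequality now gives
$$\sum_j\big(Z(x^{(j)})-Z(x)\big)^2\le\omega\,\mathbb E_xf^2\le\omega Z(x).$$
It follows that $\sum_j(\sqrt{Z(x^{(j)})}-\sqrt{Z(x)})^2\le\omega$; if $Z(x)=0$, every term vanishes. This bound does not depend on the number of cells.

The alternatives were arbitrary, so (F2) applies to both $\sqrt Z$ and $-\sqrt Z$. Its variance bound gives $0\le\sqrt{\mathbb EZ}-\mathbb E\sqrt Z\le\sqrt\omega$. Therefore, with probability at least $1-2e^{-\ell}$,
$$\big|\sqrt{F_h(f)}-\sqrt{F_{h-1}(f)}\big|\le\sqrt\omega\,(1+\sqrt{2\ell})\le42\,\ell\sqrt{S/\tau}\le\frac{\rho}{2H}.$$
A union bound over $f$ completes the induction step.

The total failure probability, including inaccuracy, is at most
$$2nHS^2Ae^{-\ell/4}+2Hn(1+HSA)e^{-\ell}\le\delta/(4T).$$
True utilities and visit indicators dominate the reported ones. Both claims now follow from (6) at $h=H$, using $|z-z'|\le2|\sqrt z-\sqrt{z'}|$ on $[0,1]$. ∎

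### B.4 Proof of Lemma 5.1

Let $G_Q(g)=\max_\sigma\Phi_Q(\sigma,g)$. It is a convex function plus $\theta\sum_ig_i\log g_i$, and it is minimized at $g(Q)$. The expression (4) is nondecreasing in $(v^Q,d^Q)$, so Lemma 4.2 gives $G_{Q'}\ge G_Q$. Writing $g=g(Q)$ and $g'=g(Q')$,
$$\begin{aligned}\Psi(Q')-\Psi(Q)&\ge G_Q(g')-G_Q(g)\ge G_Q(g')+G_Q(g)-2G_Q\big(\tfrac{g+g'}2\big)\\&\ge\theta\sum_i\Big(g_i\log\frac{2g_i}{g_i+g_i'}+g_i'\log\frac{2g_i'}{g_i+g_i'}\Big).\end{aligned}$$
By Pinsker's inequality, the $i$th summand is at least $(g_i-g_i')^2/(2(g_i+g_i'))\ge(\sqrt{g_i}-\sqrt{g_i'})^2/2$. ∎

### B.5 Proof of Theorem 5.2

We take $L=1$. The first lemma contains all the probability, the second proves correctness, and the third bounds the work.

**Lemma B.1 (Deployment).** *With probability at least $1-\delta$, the following hold through round $T$. The algorithm does not fail, and $Q$ is a lower model that never decreases. The policy $\pi$ played in stage $\tau$ of any call $\mathrm{Deploy}(\sigma,m)$ satisfies*
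$$M(v(\pi))\ge M(v^Q(\sigma))-2\sqrt{\kappa/\tau}.\tag{8}$$
*If the call starts with model $Q$ and returns with model $Q'$, then*
$$Q_j'(\bot)^2\le\frac{9\kappa}{1+m\,d_j^Q(\sigma)}\qquad\text{for all }j.\tag{9}$$

*Proof.* Give each cell two independent i.i.d. tapes with law $P_j$, one for estimation rounds and one for calibration rounds. A visit reads the next unread entry of the appropriate tape. This realizes the correct process. With probability at least $1-\delta/4$, all estimation prefixes of length at most $T$ are accurate. Fix estimation tapes with this property.

Define the *schedule* as the sequence of calls, stages and values $(Q,\sigma,N)$ that the algorithm would compute if every requested tape entry were available. The schedule depends only on the estimation tapes. The algorithm follows it until a sample is missing.

*The schedule satisfies (2).* Each $N_j$ is nondecreasing, and is either $0$ or in $[8\kappa,T]$. Also, $Q_j\ne0$ implies $N_j>0$. By accuracy, a candidate for $Q_j(y)$ computed from $N'\le N_j$ samples is at most
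$$\big(1-\sqrt{S\ell/N_j}\big)\big(\sqrt{P_j(y)}-3\sqrt{\ell/N_j}\big)_+^2 .$$
The running maximum obeys the same bound. This gives $Q\le P$ and the last two conditions of (2).

For a cell with $Q_j\neq0$, the condition $N_j\ge\tau d_j$ is trivial at $\tau=1$. It passes from $\tau$ to $2\tau$, because either step (c) of the stage enforces it or $2\tau d_j<8\kappa\le N_j$.

At most $T$ stages begin by round $T$, and each has $\tau\le T$. The calibration tapes are independent of the schedule. By a union bound, the conclusion of Theorem 4.3 holds for all scheduled stages, except with probability $\delta/4$. Together with (A1) and (A3), it gives (8).

*No sample is missing.* If $\tau d_j\ge4\kappa$, the conclusion of Theorem 4.3 gives $d^P_j(\pi)\ge d_j/4$. Now consider the unconditioned process. Given the observed past, the number of visits to $j$ in either half of a stage is $\mathrm{Bin}(16\tau,d^P_j(\pi))$. Whenever the two preceding inequalities hold, Chernoff's bound shows that this number is below $2\tau d_j$ with probability at most $e^{-2\kappa}$.

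A union bound over cells and half-stages adds at most $\delta/4$ to the failure probability. Outside the three exceptional events, induction over stages shows that every requested sample has been observed.

*Proof of (9).* Accuracy gives
$$\big(\sqrt{\hat P_j(y)}-4\sqrt{\ell/N_j}\big)_+^2\ge P_j(y)-10\sqrt{P_j(y)\ell/N_j}.$$
Summing over $y$ yields $Q'_j(\bot)\le11\sqrt{S\ell/N_j}\le\sqrt{\kappa/N_j}$. If $md_j\ge8\kappa$, the last stage ensures $N_j\ge md_j$, and (9) follows. Otherwise, the right side of (9) is at least $1$. ∎

From here on, assume the event of Lemma B.1.

**Lemma B.2 (Correctness).** *Every call $\mathrm{Explore}(b,\eta)$ has $b\in\mathcal G$. Each policy $\sigma$ that it passes directly to Deploy satisfies*
$$W^*-M(v^Q(\sigma))\le\theta\ell^2.\tag{10}$$
*If the call returns, then $\langle b,e(Q)\rangle\le\eta$ from then on.*

*Proof.* In step (c) we have $\|x_r-x_{r-1}\|_2^2\le2^{-r}$. For $r=0$ this holds because $g(Q)\in\mathcal G$, and for $r\ge1$ it holds by the minimality of $r$. Hence all weight vectors lie in $\mathcal G$.

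The other claims are trivial for $\eta\ge1$. Each recursive call multiplies $\eta$ by at least $4$, so we may use downward induction on $\eta$.

*The final prices see little error.* Fix a pass $h$. Whenever step (c) returns,
$$\langle(x_{r'}-x_{r'-1})^2,e(Q)\rangle\le\theta\qquad\text{for all }r'\in\{0,\dots,J\}.$$
For $r'=r$ this is the induction hypothesis. For $r'>r$ the difference is zero. For $r'<r$ the vectors are unchanged, and $e(Q)$ has not increased.

At step (e), write $(\sigma,g)$ for the saddle point. We then have $\|\sqrt g-x_J\|_2^2\le2^{-J-1}\le1/(2T)\le\theta$. The last inequality holds because a phase $\epsilon<1/2$ begins only after at least $\epsilon^{-2}$ rounds. The triangle inequality for the seminorm $x\mapsto\langle x^2,e(Q)\rangle^{1/2}$ now gives
$$\langle g,e(Q)\rangle\le(J+2)^2\theta.\tag{11}$$

*The deployed policy is nearly optimal.* Write $v=v^Q(\sigma)$, $d=d^Q(\sigma)$, $d^*=d^Q(\sigma_Q^*)$ and $\beta=\theta/(SA\ell^2)$. Put
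$$D=\sum_ib_i\sum_{j\in\mathcal C(i,h)}\frac{Td_j^*}{1+Td_j}.$$
The policy $\sigma$ maximizes $\Phi_Q(\cdot,g)$, so the derivative along mixtures toward $\sigma_Q^*$ is nonpositive. By Lemma 4.2 and $Td_j/(1+Td_j)\le1$, this gives
$$\beta D\le\beta SA+\langle g,v-v(\pi^*)\rangle+\langle g,e(Q)\rangle .$$

By (3), $W^*\le c(g)+\langle g,v(\pi^*)\rangle$. Since $g$ minimizes $\Phi_Q(\sigma,\cdot)$, (3) also gives $c(g)+\langle g,v\rangle\le M(v)+\theta\ell$. Combining these bounds with (11) and $J+2\le\ell/20$,
$$\big(W^*-M(v)\big)+\beta D\le\theta/\ell^2+\theta\ell+(J+2)^2\theta\le\theta\ell^2 .$$
Both terms on the left are nonnegative, the first by Lemma 4.2. This proves (10) and $D\le SA\ell^4$.

*The deployed policy explores step $h$.* Suppose Deploy returns with model $Q'$. Then $m\le T$, so $m/(1+md_j)\le T/(1+Td_j)$. The weights $b_id_j^*$ over step-$h$ cells sum to at most $1$. Cauchy–Schwarz and (9) yield
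$$\sum_ib_i\sum_{j\in\mathcal C(i,h)}d_j^*\,Q_j'(\bot)\le\sqrt{9\kappa D/m}\le\eta/H .$$
By (1) and the monotonicity of $e^{h-1}$, induction on $h$ gives $\langle b,e^h(Q)\rangle\le h\eta/H$ at all times after pass $h$. Taking $h=H$ finishes the proof. ∎

**Lemma B.3 (Work).** *Let $\mathcal W$ be the sum of $1/\eta$ over all calls with $\eta<1$ that begin in phase $\epsilon$ by round $T$. Then $\mathcal W\le4\ell^3/\epsilon$.*

*Proof.* The sum is finite, since the recursion has bounded depth and each completed call with $\eta<1$ uses at least one round. Call $1/\eta$ the *weight* of a call.

Consider one pass, possibly unfinished, and let $\Delta\Psi$ be the increase of its saddle value during the pass. Its first child has weight $1/\theta$. A later child with index $r$ has weight $2^{-r}/\theta$. By Lemma 5.1, such a child is created only if $\Psi$ has risen by at least $\theta2^{-r-2}$ since $x_r$ was last set. For fixed $r$, these time intervals are disjoint. The children of the pass therefore have total weight at most
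$$\frac1\theta+\frac{4(J+1)\Delta\Psi}{\theta^2}\le\frac1\theta+\frac{\ell\,\Delta\Psi}{\theta^2}.$$

Let $\Psi_\theta^0(Q)$ be the saddle value without the barrier. It depends on neither $b$ nor $h$, and it is nondecreasing in time. Since $0\le\Psi-\Psi^0_\theta\le\theta/\ell$, the children's total weight is at most
$$\frac2\theta+\frac{\ell\,\Delta\Psi_\theta^0}{\theta^2}.\tag{12}$$
Over the $H$ passes of one call, the first terms sum to at most $2H/(K\eta)\le1/(2\eta)$. Over the whole phase, they sum to at most $\mathcal W/2$.

For the second terms, let $W(Q)=\max_\sigma M(v^Q(\sigma))$. By (3) and Lemma 4.2,
$$W(Q)-\theta\ell\le\Psi^0_\theta(Q)\le W(Q)\le W^*.$$
At the start of the phase, $W(Q)\ge W^*-2K\epsilon\ell^2$. This follows from (10) for the preceding phase and Lemma 4.2, and it is trivial for the first phase. So for every $\theta\ge K\epsilon$, the total increase of $\Psi_\theta^0$ during the phase is at most $3\theta\ell^2$.

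Passes with equal $\theta$ never overlap, because descendants have strictly larger $\theta$. The possible values of $\theta$ are $K\epsilon,2K\epsilon,4K\epsilon,\dots$. Summing (12) and adding the root call,
$$\mathcal W\le\frac1\epsilon+\frac{\mathcal W}2+\frac{6\ell^3}{K\epsilon}.$$
Since $K\ge4$, the claim follows. ∎

**Regret.** Consider a deployment made by a call with parameter $\eta$. By (8) and (10), its regret is at most
$$\sum_{\tau=1,2,4,\dots,m/2}32\tau\big(\theta\ell^2+2\sqrt{\kappa/\tau}\big)\lesssim m\theta\ell^2+\sqrt{\kappa m}\lesssim BH\ell^2/\eta,$$
where we used $m\le2B/\eta^2$, $\theta\le8H\eta$ and $\kappa\le B$. Each call makes at most $H$ deployments. By Lemma B.3, phase $\epsilon$ has regret $\lesssim BH^2\ell^5/\epsilon$. These bounds form a geometric series, so $R(T)\lesssim BH^2\ell^5/\epsilon$, where $\epsilon$ is the last phase begun.

If $\epsilon<1/2$, the preceding phase was completed. Its root call alone used at least $HB/\epsilon^2$ rounds, so $1/\epsilon\le\sqrt{T/(HB)}$. Hence
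$$R(T)\lesssim H^{3/2}\ell^5\sqrt{BT}\lesssim H^{7/2}S\sqrt{AT}\,\ell^8 .$$
If $\epsilon=1/2$, then $R(T)\lesssim\min\{T,BH^2\ell^5\}\le\sqrt{TBH^2\ell^5}$, which obeys the same bound.

**Certificates.** When phase $\epsilon$ ends, let $\hat\pi$ be the last policy played. Let $w=M(v^Q(\sigma))$ be the planned welfare of the last deployment. The last stage has $\tau\ge B/(2\epsilon^2)$, so (8) and (10) give
$$w-\epsilon\le M(v(\hat\pi))\le W^*\le w+K\epsilon\ell^2 .$$
Report this policy and interval throughout the next phase.

By Lemma B.3, any phase $\epsilon'$ lasts at most $64HB\sum\eta^{-2}\le256HB\ell^3/\epsilon'^2$ rounds, where the sum is over its calls with $\eta<1$. Every round $t$ of phase $\epsilon/2$ therefore satisfies $t\lesssim HB\ell^3/\epsilon^2$. The reported width is
$$\lesssim H\ell^2\epsilon\lesssim H\ell^2\sqrt{HB\ell^3/t}\lesssim H^{7/2}S\sqrt{A/t}\,\ell^7 .$$
During the first phase, report any policy and the interval $[M(\mathbf 0),M(\mathbf 1)]$. Its width is at most $1$, and $t\lesssim HB\ell^3$, so the same bound holds. ∎

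### B.6 Proof of Proposition 5.3

By scaling, take $L=1$. With $n=H=1$ and $M(v)=v_1$, the problem contains the $A$-armed Bernoulli bandit, so (F3) gives the first claim.

In each remaining construction, step 1 serves exactly one of at least $n-2$ candidates. The only informative feedback is a $\mathrm{Bernoulli}(\mu_i)$ "success" bit for the chosen candidate $i$. Let $p$ be the law of that choice.

1. The chosen candidate earns the success bit, and $M(v)=\max_iv_i$. Welfare is at most $\langle\mu,p\rangle$, while $W^*=\max_i\mu_i$.
2. The success bit is the candidate's next state. At step 2, individual $n$ may be served, earning $1$, only if some candidate succeeded. With $M(v)=v_n$, welfare is at most $\langle\mu,p\rangle$, while $W^*=\max_i\mu_i$.
3. Individuals $n-1$ and $n$ each fall into need with probability $1/2$. Their states are opposite on success and equal otherwise. At step 2, one of them is served and earns $1$ if in need. With $M(v)=(v_{n-1}+v_n)/2$, welfare is at most $(1+\langle\mu,p\rangle)/4$, while $W^*=(1+\max_i\mu_i)/4$.

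In each case, the regret is at least a quarter of that of the corresponding Bernoulli bandit, and (F3) applies. ∎

### B.7 Proof of Corollary 5.4

Let $k^\circ=k-\sqrt{2k\ell}$. In (4), optimize over *independent* rules instead of joint policies. In such a rule, each individual follows a separate Markov policy, lost individuals are not served, and the expected number served at each step is at most $k^\circ$. The resulting vectors $d$ are described by the individual flow equations, nonnegativity and $H$ budget inequalities. The vector $v$ is linear in $d$.

Let $W^\circ$ be the best welfare of an independent rule in $P$. The visit probabilities of $\pi^*$ satisfy the flow equations with budget $k$. Mixing them with those of the never-serve rule, with weight $1-k^\circ/k$ on the latter, shows that
$$W^\circ\ge W^*-L\sqrt{2\ell/k}.$$

Lemma 4.2 holds for independent rules, with $W^\circ$ and its maximizer in place of $W^*$ and $\pi^*$. For part 1, thinning acts separately on each individual and preserves the law of the actions. Each resulting individual rule can be replaced by a Markov rule with the same visit probabilities. For part 2, follow the maximizer's rules until loss and stop serving afterwards, which can only reduce the budget used.

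To deploy an independent rule, follow it until it first asks to serve more than $k$ individuals, and serve nobody from then on. In model $Q$, Bernstein's inequality bounds the probability of this event by
$$He^{-(k-k^\circ)^2/(2k)}=He^{-\ell}\le1/T.$$
So the deployed policy is feasible, and its model utilities and visit probabilities are within $1/T$ of the planned ones.

In the proof of Theorem 4.3, the numbers $F(f)$ enter only through (2) and the bound $|F_0(f)-F(f)|\le2/T$. That theorem therefore holds with the planned values as $F(f)$. Appendices B.4 and B.5 now apply unchanged and bound the regret against $W^\circ$. Adding $T(W^*-W^\circ)$ completes the proof. ∎
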